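\documentclass[fleqn]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\clip}{clip}

\title{Near-Tight Margin-Based Bounds for Beating Random Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the data lie in a ball of radius $R$ and that some hyperplane has margin $\theta$ on all but a $\tau$ fraction of the distribution. Margin theory describes the achievable error once the sample size $m$ exceeds $k=R^2/\theta^2$. For smaller samples, the known lower bounds leave room for an advantage of order $m/k$ over random guessing. We show that a little noise removes this advantage almost entirely. If $\tau\ge k^{-0.49}$ and $m=o(\tau k)$, then the worst-case advantage of every learning algorithm is smaller than any inverse polynomial in $k$. The threshold $\tau k$ is tight up to a constant factor: above it, we give a learner with advantage $\Omega((m/k)/\ln(2k/m))$, which is optimal up to the logarithm.
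\end{abstract}

\section{Introduction}
Support Vector Machines~\cite{CV95} are often trained on far fewer examples than there are features. The usual justification is that a large margin can take the place of a small dimension. If the data have norm at most $R$ and are separated with margin $\theta$, then generalization is governed by
\[
k:=R^2/\theta^2 .
\]
Soft margin SVMs extend this to data in which a fraction $\tau$ of the points violate the margin.

This justification applies when the sample size $m$ exceeds $k$. With fewer samples, a small error cannot be guaranteed, but one may still hope to do better than a coin flip. When $\tau=0$, a single example $(x_1,y_1)$ is enough. Draw $U$ uniformly from $[-R^2,R^2]$ and predict $\sign(y_1\dotp{x_1}{x}-U)$. The expected error of this rule is
\begin{equation}\label{eq:one}
\frac12-\frac{\|\E[yx]\|_2^2}{2R^2}\le\frac12-\frac1{2k}.
\end{equation}
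In this paper we determine how many examples are needed to beat a coin flip when $\tau>0$.

\subsection{Previous Generalization Bounds}
Let $\D$ be a distribution over $X\times\{-1,1\}$, where $X$ is the ball of radius $R$ in $\R^d$ and $d$ is arbitrary. For a classifier $h$ and a unit vector $w$, write
\[
\Loss_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y],\qquad \Loss^\theta_\D(w)=\Pr_{(x,y)\sim\D}[y\dotp xw\le\theta].
\]
We write $\Loss_\D(w)$ for $\Loss^0_\D(w)$, and $\Loss_S^\theta(w)$ for the margin error on a sample $S\sim\D^m$. We call $\D$ \emph{$(\theta,\tau)$-separable} if $\Loss^\theta_\D(w)\le\tau$ for some unit vector $w$. A learning algorithm $\A$ may be randomized, and its output $h_{\A,S}$ may be any classifier. Its \emph{advantage} on $\D$ is $1/2-\E[\Loss_\D(h_{\A,S})]$.

Bartlett and Mendelson~\cite{BM02} proved that, with high probability, all unit vectors $w$ satisfy $\Loss_\D(w)\le\Loss^\theta_S(w)+O(\sqrt{k/m})$. Minimizing $\Loss_S^\theta$ therefore gives, on every $(\theta,\tau)$-separable distribution,
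\begin{equation}\label{eq:BM}
\E[\Loss_\D(h_{\A,S})]\le\tau+O\big(\sqrt{k/m}\big).
\end{equation}
Sharper bounds for small margin error are due to Bartlett and Shawe-Taylor~\cite{BS99}, McAllester~\cite{M03}, and Gr{\o}nlund, Kamma and Larsen~\cite{GKL20}. The last of these papers also proves a lower bound on uniform convergence, which Larsen and Schalburg~\cite{LS25} later matched. Particular learners can avoid the logarithmic factors of uniform convergence. See Hanneke and Kontorovich~\cite{HK21,HK26} for the hard margin SVM, and~\cite{MQZ26,Z26} for optimal agnostic learning of total and partial concept classes. None of these bounds guarantees an error below $1/2$ when $m$ is much smaller than $k$.

Our starting point is the following lower bound against all algorithms, stated here without its mild restrictions on $R$ and $\theta$.

\begin{theorem}[Gr{\o}nlund, Kamma and Larsen~\cite{GKL20}]\label{thm:GKL}
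Let $\tau\le 49/100$ and $m=\Omega(k)$. For every algorithm $\A$ that outputs a hyperplane, there are a distribution $\D$ and a unit vector $w$ such that, with probability at least $1/100$, we have $\Loss^\theta_S(w)\le\tau$ and
\[
\Loss_\D(h_{\A,S})\ge\tau+\Omega\left(\frac km+\sqrt{\frac{\tau k}{m}}\right).
\]
\end{theorem}

The hard distributions of Theorem~\ref{thm:GKL} are supported on about $k$ orthogonal points. For $m\le k$, random labels on such points limit the advantage to $O(m/k)$. To our knowledge this is the best previous lower bound in that range. No distribution on $k$ points with $\tau\le 49/100$ can improve it, since memorizing the sample already has advantage $\Omega(m/k)$ there.

Learning from fewer samples than the VC-dimension was studied by Goldman, Kearns and Schapire~\cite{GKS95}, and by Helmbold and Warmuth~\cite{HW95}, in the realizable setting. It is also known that noise of order $\theta/R$, up to logarithmic factors, can defeat convex surrogate losses and efficient kernel methods~\cite{BLSS12,DLS14}. Those lower bounds concern restricted families of algorithms, whereas ours is information-theoretic.

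\subsection{Our Contributions}
Our main result strengthens Theorem~\ref{thm:GKL} in the range where its second term, $\sqrt{\tau k/m}$, is a large constant or more. In that range, almost nothing can be learned.

\begin{theorem}\label{thm:lower}
For every $a\ge1$ there is a constant $c>0$ with the following property. Let $R,\theta>0$ and $\tau\le1/2$ satisfy $\theta/R\le c\tau$, and let
\[
m\le c\,\frac{\tau R^2}{\theta^2},\qquad \delta:=\left(\frac{\theta}{\tau R}\right)^{a}.
\]
Then there is a dimension $d$ such that, for every learning algorithm $\A$, there are a distribution $\D$ over $X\times\{-1,1\}$ and a unit vector $w$ satisfying:
\begin{enumerate}
\item $\Loss_\D^\theta(w)\le\tau$, and $|\dotp xw|>\theta$ on the whole support of $\D$.
\item With probability at least $1-\delta$ over $S\sim\D^m$ and the choices of $\A$, we have $\Loss_\D(h_{\A,S})\ge 1/2-\delta$.
\end{enumerate}
\end{theorem}

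The first item says that $\D$ is a hard margin distribution in which at most a $\tau$ fraction of the labels have been flipped. To illustrate the second, take $\tau=k^{-0.01}$ and $m=ck^{0.99}$. Orthogonal points bound the advantage by $O(k^{-0.01})$. Theorem~\ref{thm:lower} bounds it by $k^{-100}$, or by any other fixed power of $k$, for a suitable $c$.

The theorem assumes that $m$ is below $\tau k$ and that $\tau$ is above $\theta/R=1/\sqrt k$. Our second result shows that neither assumption can be relaxed by more than a constant factor.

\begin{theorem}\label{thm:upper}
There is a universal constant $c>0$ such that the following holds for all $R,\theta>0$, all dimensions and all $2\le m\le k$. If $\tau\le c\max\{m/k,\,1/\sqrt k\}$, then there is an algorithm $\A$ that, on every $(\theta,\tau)$-separable distribution $\D$, satisfies
\[
\E[\Loss_\D(h_{\A,S})]\le\frac12-c\,\frac{m/k}{\ln(2k/m)}.
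\]
\end{theorem}

The two terms of Theorem~\ref{thm:GKL} thus behave very differently once they become large. When only $k/m$ is large, the advantage remains roughly proportional to $m$. When $\sqrt{\tau k/m}$ is large too, and $\tau\ge k^{-0.49}$, the advantage collapses. A constant-factor change in $m$ around $\tau k$ takes it from $\Omega(\tau/\ln(1/\tau))$ to $k^{-100}$. In terms of sample complexity, the two theorems give the following.

\begin{corollary}\label{cor:main}
Fix $a\ge1$, let $k$ be large enough, and let $k^{-0.49}\le\tau\le49/100$ and $k^{-a}\le\eps\le1/200$. Let $m^*$ be the least sample size with which some algorithm has advantage at least $\eps$ on all $(\theta,\tau)$-separable distributions. Then
\[
\Omega\left((\tau+\eps)\frac{R^2}{\theta^2}\right)\le m^*\le O\left(\Big(\tau+\eps\ln\frac1\eps\Big)\frac{R^2}{\theta^2}\right),
\]
where the constants depend only on $a$. In particular, $m^*=\Theta(\tau R^2/\theta^2)$ whenever $\eps\ln(1/\eps)\le\tau$.
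\end{corollary}

We do not know whether the logarithm is needed for larger $\eps$. The learner of Theorem~\ref{thm:upper} need not output a hyperplane, and we make no claim about its running time.

By scaling, we assume $R=1$ in all proofs, so that $k=1/\theta^2$. Notation introduced in a section is local to that section.

\section{Algorithmic Lower Bound}
In this section we prove Theorem~\ref{thm:lower}.

\paragraph{Key Tools and Techniques.}
Our data points are sparse vectors. Every coordinate has a hidden color in $\{-1,0,1\}$ and a public level $j$. The score of a point is the sum of the colors of its coordinates, with weight $2^j$ on level $j$. We arrange that the score equals the label with probability at least $1-\tau$, although any $t$ of the colors are independent of the label. To do so, we cancel the bias on each level by a carry into the next level, which has twice the weight and is used half as often. Only the carry out of the last level causes an error. A coordinate has weight of order $1/\tau$ with probability only of order $\tau$. This lets us afford blocks of about $\tau k$ coordinates, so a sample of size $c\tau k$ overlaps itself in a subcritical graph. Tree-like parts of that graph reveal almost nothing about the colors.

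The dyadic cancellation is modeled on the fact that random variables without a mean can have symmetric marginals and a nonzero constant sum. This is due to Chen and Shepp~\cite{CS83}, and Puccetti, Rigo, Wang and Wang~\cite[Example~2.6]{PRWW17} give a related dyadic construction. We need a truncated version that is symmetric on every $t$ entries jointly. That property is bounded indistinguishability in the sense of Bogdanov, Ishai, Viola and Williamson~\cite{BIVW16}. Our way of drawing examples from a hidden assignment follows planted constraint satisfaction; see, e.g.,~\cite{FPV15}.

\medskip
We begin with the distribution of the colors within one example. A \emph{slot} is a pair $s=(j,l)\in I:=\{0,\dots,L-1\}\times[n]$, and $j$ is its \emph{level}. A \emph{pattern} is a vector $\omega\in\{-1,0,1\}^I$.

\begin{lemma}\label{lem:pattern}
For every integer $t\ge1$ there are positive integers $n,b$ such that, for every $L\ge1$, there is a distribution $\mu$ over patterns with the following properties.
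\begin{enumerate}
\item[(a)] The sum $\sum_{(j,l)\in I}2^j\omega_{j,l}$ is always odd, and it equals $1$ with probability at least $1-b2^{-L}$.
\item[(b)] For every $J\subseteq I$ with $|J|\le t$, the restrictions $\omega_J$ and $-\omega_J$ have the same distribution.
\item[(c)] For $s=(j,l)$, the law $\pi_s$ of $\omega_s$ has $\pi_s(1)=\pi_s(-1)=b_j/(n2^j)\le1/3$, for an integer $b_j\in[b]$.
\end{enumerate}
\end{lemma}

Fix such a $\mu$ and a positive integer $\Gamma$. For a slot $s=(j,l)$ put $g_s=L-j$, and give it a block $B_s$ of
\[
N_s:=n2^L\Gamma g_s^2
\]
coordinates. The blocks are disjoint, and $d=\sum_sN_s$. By (c), the numbers $N_{s,v}:=\pi_s(v)N_s$ are integers. Moreover,
\begin{equation}\label{eq:sizes}
N_{s,0}\ge N_{s,\pm1}=b_j2^{g_s}g_s^2\Gamma\ge2^{g_s}\Gamma,\qquad\sum_{s\in I}\frac1{N_s}\le\frac2{2^L\Gamma}.
\end{equation}
A \emph{coloring} is a map $\chi:[d]\to\{-1,0,1\}$ that gives color $v$ to exactly $N_{s,v}$ coordinates of $B_s$, for all $s$ and $v$. Each coloring defines a distribution $\D_\chi$ as follows. Draw a uniform label $y$ and an independent pattern $\omega\sim\mu$. For each slot $s$, independently draw a uniform coordinate $u_s\in B_s$ among those of color $y\omega_s$. Output $(x,y)$, where
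\[
x=\frac1{\sqrt{2n}}\sum_{s\in I}\frac{e_{u_s}}{g_s}.
\]
We have $\|x\|_2^2\le\frac12\sum_{g\ge1}g^{-2}\le1$. We say that the example \emph{uses} the coordinates $u_s$.

\begin{lemma}\label{lem:hide}
Let $r\ge1$ be an integer, let $t=4r$, and let $m\le2^L\Gamma/16$. Draw a uniform coloring $\chi$, and then independent examples $(x_0,y_0),\dots,(x_m,y_m)$ from $\D_\chi$. Every function $F$ with values in $[-1,1]$ satisfies
\[
\E\big[y_0\,F\big(x_0,(x_1,y_1),\dots,(x_m,y_m)\big)\big]\le C_r\Gamma^{-r/8},
\]
where $C_r$ depends only on $r$.
\end{lemma}

The two lemmas are proved in Sections~\ref{sec:pattern} and~\ref{sec:hide}. We first derive the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=\lceil12a\rceil+4$ and $t=4r$, and take $n,b$ from Lemma~\ref{lem:pattern}. Implicit constants in this proof depend only on $a$. Set
\[
L=\lceil\log_2(b/\tau)\rceil,\qquad\Gamma=\left\lfloor\frac{\tau^2}{2500\,n^2b^3\theta^2}\right\rfloor .
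\]
For small enough $c$ we have $\Gamma\ge1$, $\Gamma=\Theta(\tau^2/\theta^2)$ and $m+1\le2^L\Gamma/16$.

For a coloring $\chi$, define $w'\in\R^d$ by $w'_u=\sqrt{2n}\,2^jg_s\chi(u)$ for $u\in B_s$ and $s=(j,l)$. Then $y\dotp x{w'}=\sum_{j,l}2^j\omega_{j,l}$. By~\eqref{eq:sizes} and $\sum_{g\ge1}g^42^{-g}=150$,
\[
\|w'\|_2^2\le\sum_{g=1}^Ln\cdot2b2^gg^2\Gamma\cdot2n4^{L-g}g^2\le600\,n^2b\,4^L\Gamma\le\frac{2400\,n^2b^3\Gamma}{\tau^2}<\frac1{\theta^2}.
\]
Lemma~\ref{lem:pattern}(a) now shows that $w=w'/\|w'\|_2$ satisfies the first item for $\D_\chi$.

Run $\A$ on examples $1,\dots,m$. Let $h$ be its output, and put $\gamma=1-2\Loss_{\D_\chi}(h)=\E_{\D_\chi}[yh(x)]$. For each outcome of the random choices of $\A$, apply Lemma~\ref{lem:hide} with $m+1$ training examples to $F=y_{m+1}h(x_{m+1})h(x_0)$. Given $\chi$ and $h$, examples $0$ and $m+1$ are independent draws from $\D_\chi$. Hence
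\[
\E[\gamma^2]=\E[y_0F]=O\big((\theta/\tau)^{r/4}\big)=O\big((\theta/\tau)^{3a+1}\big),
\]
which is at most $\delta^3$ for small enough $c$. Fix a coloring with $\E[\gamma^2\mid\chi]\le\delta^3$. Markov's inequality gives $\Pr[|\gamma|>\delta\mid\chi]\le\delta$, and the second item follows.
\end{proof}

\subsection{Locally Symmetric Patterns}\label{sec:pattern}
We would like to carry exactly $2^{-j}$ into level $j$, but a carry has to be an integer. The next claim, proved in Appendix~\ref{app}, imitates a fractional carry up to the $t$th moment.

\begin{claim}\label{cl:shift}
For every integer $t\ge1$ there are positive integers $T,\beta$ with the following property. For every $\eps\in(0,1]$ there are random variables $X,Y$ with values in $\{0,\dots,T\}$ such that $\E Y=\beta\eps$, and $\E\,p(X)=\E\,p(Y+\eps)$ for every polynomial $p$ of degree at most $t$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
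Let $n=9T$ and $b=2\beta+1$. For $j\in[L]$, let $X_j,Y_j$ have the laws given by Claim~\ref{cl:shift} for $\eps=2^{-j}$, with all $2L$ variables independent. Put $X_0=1$ and $Y_0=0$. For $0\le j<L$, define
\[
P_j=X_j+2Y_{j+1},\qquad M_j=Y_j+2X_{j+1}.
\]
Both are at most $n/3$. Fill the $n$ slots of level $j$ with $P_j$ entries equal to $1$, $M_j$ entries equal to $-1$, and zeros. Arrange them uniformly at random, independently for each level.

For (a), the sum telescopes:
\[
\sum_{j=0}^{L-1}2^j(P_j-M_j)=\sum_{j=0}^{L-1}\big(2^j(X_j-Y_j)-2^{j+1}(X_{j+1}-Y_{j+1})\big)=1-2^L(X_L-Y_L).
\]
This is odd, and it differs from $1$ with probability at most $\E X_L+\E Y_L=b2^{-L}$.

For (b), prescribe the values of at most $t$ slots. Given the counts $P=(P_j)$ and $M=(M_j)$, the probability of these values is a constant times a product of falling factorials of the numbers $P_j$, $M_j$ and $n-P_j-M_j$. It is thus a polynomial $p(P,M)$ of total degree at most $t$. The conditional probability of the negated values is $p(M,P)$. By independence and Claim~\ref{cl:shift}, neither expectation changes if each $X_j$ is replaced by $Y_j'+2^{-j}$, where $Y'$ is an independent copy of $Y=(Y_j)$. After this replacement,
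\[
P_j=2^{-j}+Y_j'+2Y_{j+1},\qquad M_j=2^{-j}+Y_j+2Y'_{j+1}.
\]
Exchanging $Y$ and $Y'$ now exchanges $P$ and $M$. Therefore $\E\,p(P,M)=\E\,p(M,P)$.

For (c), part (b) gives $\pi_s(-1)=\pi_s(1)=\E P_j/n\le1/3$. Finally, $\E P_0=\beta+1$ and $\E P_j=(2\beta+1)2^{-j}$ for $j\ge1$.
\end{proof}

\subsection{Hiding the Label}\label{sec:hide}
We now prove Lemma~\ref{lem:hide}. Implicit constants depend only on $r$, and we may assume that $\Gamma$ is large in terms of $r$.

Form the bipartite graph that joins each of the examples $0,\dots,m$ to the coordinates it uses. Let $H$ be the connected component of example $0$. Let $\mathcal C$ be its set of examples and $V$ its set of coordinates. For a connected graph, let $\cyc$ denote the number of edges, minus the number of vertices, plus one. Let $U_{s,v}$ be the number of coordinates of color $v$ in $B_s$ that are used by examples outside $\mathcal C$. Put
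\[
K=\lfloor\Gamma^{1/8}\rfloor,\qquad p_s=1-(1-1/N_s)^m .
\]
By~\eqref{eq:sizes} we have $m\sum_s1/N_s\le1/8$, and in particular $p_s\le1/8$. Let $\mathcal G$ be the event that
\[
|\mathcal C|\le K,\qquad\cyc(H)<r,\qquad|U_{s,v}-p_sN_{s,v}|\le2N_{s,v}^{3/4}\ \text{ for all }s,v.
\]

\begin{claim}\label{cl:good}
$\Pr[\mathcal G]\ge1-O(\Gamma^{-r/8})$.
\end{claim}

\begin{proof}
Fix $\chi$, so that the examples are independent. Within one example, each $u_s$ is uniform on $B_s$, because $y\omega_s$ has law $\pi_s$. Also, given $y$ and $\omega$, the $u_s$ are independent, and $u_s$ is uniform on a set of size at least $2^{g_s}\Gamma$.

A \emph{skeleton} of size $q$ is a tree on $q$ examples, rooted at example $0$, with a slot written on each edge. It \emph{occurs} if the two endpoints of each edge use the same coordinate in that slot. For each skeleton, fix an order of its examples in which parents precede children. Exposing the examples in this order shows that the skeleton occurs with probability $\prod1/N_s$, where the product runs over the slots on its edges. By Cayley's formula and $q^{q-2}\le e^{q-1}(q-1)!$, the sum of these probabilities over all skeletons of size $q$ is
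\begin{equation}\label{eq:skel}
\binom m{q-1}q^{q-2}\Big(\sum_s\frac1{N_s}\Big)^{q-1}\le(e/8)^{q-1}\le e^{-(q-1)}.
\end{equation}
If $|\mathcal C|>K$, then some skeleton of size $K+1$ occurs. This has probability at most $e^{-K}$.

Next suppose that $|\mathcal C|=q\le K$ and $\cyc(H)\ge r$. Some skeleton spanning $\mathcal C$ occurs. Call a pair (example, slot) a \emph{repeat} if its coordinate is used by an earlier example of this skeleton. There are $q|I|-|V|=q-1+\cyc(H)$ repeats. So at least $r$ repeats occur in addition to the $q-1$ prescribed by the skeleton. Now fix a skeleton and $r$ additional pairs. When exposing an example, first reveal its label, its pattern and its coordinate in the prescribed slot. Its other coordinates are then independent, and the one in slot $s$ is a repeat with probability at most $K/(2^{g_s}\Gamma)$. By~\eqref{eq:skel} and a union bound, the present case has probability at most
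\[
\sum_{q\le K}e^{-(q-1)}\Big(K\sum_s\frac K{2^{g_s}\Gamma}\Big)^r\le2\Big(\frac{nK^2}\Gamma\Big)^r=O(\Gamma^{-3r/4}).
\]

Finally, let $U'_{s,v}$ be the number of coordinates of color $v$ in $B_s$ used by examples $1,\dots,m$. This counts the occupied bins among $N_{s,v}$ fixed bins, when $m$ balls are thrown uniformly into $N_s$ bins. Occupancy indicators are negatively associated, so Hoeffding's inequality applies to their sum~\cite{DR98}. It gives
\[
\Pr\big[|U'_{s,v}-p_sN_{s,v}|>N_{s,v}^{3/4}\big]\le2\exp\big(-2\sqrt{N_{s,v}}\big).
\]
The sum over all $s,v$ is at most $6n\sum_{g\ge1}\exp(-2\sqrt{2^g\Gamma})=O(e^{-\sqrt\Gamma})$. If $|\mathcal C|\le K$, then also $|U'_{s,v}-U_{s,v}|\le K\le N_{s,v}^{3/4}$. The claim follows.
\end{proof}

Let $\mathcal O$ consist of $x_0,\dots,x_m$, the labels $y_1,\dots,y_m$, and the colors of all coordinates used by examples outside $\mathcal C$. It determines both $F$ and $\mathcal G$. By Claim~\ref{cl:good}, it is enough to show that
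\begin{equation}\label{eq:goal}
|\E[y_0\mid\mathcal O=o]|=O(\Gamma^{-r/8})
\end{equation}
for every outcome $o$ of positive probability on which $\mathcal G$ holds. Fix such an $o$. We compute its likelihood under each value of $y_0$.

Put $\rho(\omega)=\mu(\omega)/\prod_s\pi_s(\omega_s)$. For a point $x$ that uses the coordinates $(u_s)$, write $\chi(x)$ for the pattern $(\chi(u_s))_{s\in I}$. Since each $\pi_s$ is symmetric,
\begin{equation}\label{eq:lik}
\Pr_{\D_\chi}[x\mid y]=\frac{\mu(y\chi(x))}{\prod_sN_{s,\chi(u_s)}}=\frac{\rho(y\chi(x))}{\prod_sN_s}.
\end{equation}
Next, condition a uniform coloring only on the colors listed in $o$. The colors on $V$ are then drawn without replacement within each block. Fix an order on $V$. The probability that the colors on $V$ are given by $\zeta:V\to\{-1,0,1\}$ is proportional to
\[
\prod_{u\in V}(N_{s,v}-U_{s,v}-\nu_u).
\]
In each factor, $B_s$ is the block containing $u$, the color is $v=\zeta(u)$, and $\nu_u$ is the number of earlier $u'\in V\cap B_s$ with $\zeta(u')=v$. We write this factor as $\pi_s(v)N_s(1-p_s)(1+\delta_u)$, where
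\[
\delta_u=\delta_u(\zeta):=\frac{p_sN_{s,v}-U_{s,v}-\nu_u}{(1-p_s)N_{s,v}}.
\]
From now on, let $\E_\zeta$ denote expectation over \emph{independent} colors, with $\zeta(u)\sim\pi_s$ for $u\in V\cap B_s$. For $\sigma\in\{-1,1\}$, define
\[
W_\sigma(\zeta)=\rho(\sigma\zeta(x_0))\prod_{i\in\mathcal C\setminus\{0\}}\rho(y_i\zeta(x_i)),\qquad
Z_\sigma=\E_\zeta\Big[W_\sigma\prod_{u\in V}(1+\delta_u)\Big].
\]
The factors~\eqref{eq:lik} of the examples outside $\mathcal C$ are determined by $o$. Hence $\Pr[\mathcal O=o\mid y_0=\sigma]$ equals $Z_\sigma$ times a number that does not depend on $\sigma$, and
\begin{equation}\label{eq:post}
\E[y_0\mid\mathcal O=o]=\frac{Z_1-Z_{-1}}{Z_1+Z_{-1}}.
\end{equation}
We will expand the product of the factors $1+\delta_u$. The next claim shows that its low-order terms cancel in the numerator.

\begin{claim}\label{cl:cancel}
If $f$ depends on at most $2r$ of the values $\zeta(u)$, then $\E_\zeta[fW_1]=\E_\zeta[fW_{-1}]$.
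\end{claim}

\begin{proof}
Delete example $0$ from $H$, and call the resulting components \emph{branches}. Let $d_{H'}\ge1$ be the number of coordinates of $x_0$ in a branch $H'$, and let $c_{H'}=\cyc(H')+d_{H'}-1\ge0$. Counting edges and vertices gives $\sum_{H'}c_{H'}=\cyc(H)<r$.

Call a branch \emph{simple} if $c_{H'}=0$ and it contains no coordinate on which $f$ depends. A branch with $c_{H'}\ge1$ has $d_{H'}\le2c_{H'}$. At most $2r$ other branches fail to be simple, and each of them has $d_{H'}=1$. So the set $J$ of slots in which $x_0$ meets a non-simple branch has size at most $4r=t$.

A simple branch is a tree, which we root at its unique coordinate of $x_0$. If it contains examples, let $i$ be one that is farthest from the root. Suppose that the parent of $i$ lies in $B_s$ and has color $v$. The other coordinates of $x_i$ appear in no other factor of $fW_\sigma$. Averaging over their colors turns $\rho(y_i\zeta(x_i))$ into $\Pr_\mu[\omega_s=y_iv]/\pi_s(v)=1$. Repeating this step removes all examples in simple branches.

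The roots of the simple branches now appear only in $\rho(\sigma\zeta(x_0))$. Averaging over their colors turns this factor into
\[
\frac{\Pr_\mu[\omega_J=\sigma\zeta(x_0)_J]}{\prod_{s\in J}\pi_s(\zeta(x_0)_s)}.
\]
By Lemma~\ref{lem:pattern}(b), this does not depend on $\sigma$, and neither does any other factor.
\end{proof}

It remains to bound the high-order terms. On $\mathcal G$, each block contains at most $K$ elements of $V$. Thus $\nu_u\le K\le N_{s,v}^{3/4}$ and $|\delta_u|\le4N_{s,v}^{-1/4}$. For every $\zeta$, it follows that
\[
\sum_{u\in V}|\delta_u|\le4nK\sum_{g\ge1}(2^g\Gamma)^{-1/4}\le24n\Gamma^{-1/8}=:\eta,
\]
and we may assume $\eta\le1/2$. Consequently
\[
\prod_{u\in V}(1+\delta_u)\ge\frac12,\qquad
\Big|\prod_{u\in V}(1+\delta_u)-\sum_{V'\subseteq V,\ |V'|<r}\ \prod_{u\in V'}\delta_u\Big|\le\sum_{q\ge r}\eta^q\le2\eta^r.
\]
The count $\nu_u$ is a sum of indicators of events $\zeta(u')=\zeta(u)$. So each $\delta_u$ is a sum of functions of at most two colors, and the sum over $V'$ is a sum of functions of at most $2r$ colors. By Claim~\ref{cl:cancel}, it contributes equally to $Z_1$ and $Z_{-1}$. The same claim with $f=1$ shows that $\E_\zeta W_1=\E_\zeta W_{-1}=:A$. Since $W_\sigma\ge0$, we get
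\[
|Z_1-Z_{-1}|\le4\eta^rA,\qquad Z_1+Z_{-1}\ge A.
\]
Substituting in~\eqref{eq:post} proves~\eqref{eq:goal}, and with it Lemma~\ref{lem:hide}. \qed

\section{Margin-Based Upper Bound for Small Samples}
In this section we prove Theorem~\ref{thm:upper} and deduce Corollary~\ref{cor:main}.

\paragraph{Key Tools and Techniques.}
The rule in~\eqref{eq:one} works because its advantage is a squared norm, and it fails when noise cancels $\E[yx]$. We replace the mean by an estimator $V$ that minimizes a regularized \emph{bounded} loss. Moving a distance of order $m\theta$ in the direction of $w$ gains about $m^2\theta^2$ on the clean points and loses at most about $\tau m$ on the others. Thus $\E V$ is far from zero once $m$ is well above $\tau/\theta^2$. We then predict from the effect of the test point on $V$, measured against an independent copy of $V$.

To obtain this predictor, we differentiate along a path that gradually randomizes the labels. Zou~\cite{Z26}, building on Cesa-Bianchi and Shamir~\cite{CS13}, uses the same path for the minimum empirical error. Here it is applied to a vector-valued statistic, which must be stable for the prediction to be bounded. We get stability from strong convexity, as in~\cite{BE02}, together with random reweighting, in the spirit of~\cite{SBW24}.

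\medskip
Let $n=\lfloor m/2\rfloor$ and $\kappa=n\theta^2$, so that $m/(3k)\le\kappa\le1/2$. We write $z=yx$ and also use $\D$ for the law of $z$. Let $\D_q$ be the law obtained by negating $z$ with probability $q$. Define
\[
\phi(s)=\min\{1,\max\{0,1-2s\}\},\qquad\mathcal B=\{v\in\R^d:\|v\|_2\le\sqrt n/100\}.
\]
The function $\phi$ is $2$-Lipschitz, and $\mathbf 1_{s\le0}\le\phi(s)\le\mathbf 1_{s\le1/2}$. For i.i.d.\ pairs $(a_i,z_i)$ with $a_i\in[0,1]$ and $\|z_i\|_2\le1$, the standard symmetrization and contraction argument~\cite{LT91,BM02} gives
\begin{equation}\label{eq:rad}
\E\sup_{v\in\mathcal B}\Big(\E[a_1\phi(\dotp v{z_1})]-\frac1n\sum_{i=1}^na_i\phi(\dotp v{z_i})\Big)\le2\cdot2\cdot\frac{\sqrt n}{100}\cdot\frac1{\sqrt n}=\frac1{25}.
\end{equation}
Call $\D$ \emph{easy} if $\E_{z\sim\D}\,\phi(\dotp vz)\le1/4$ for some $v\in\mathcal B$. Easy distributions are handled by~\eqref{eq:rad}. For the others we use the following estimator. Here $Z^{-i}$ denotes the sequence $Z$ without its $i$th point.

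\begin{lemma}\label{lem:est}
There are universal constants $0<3c_0\le c_1\le1/10$ and a continuous, permutation-invariant map $V$ from finite sequences in the unit ball to $\R^d$, with the following properties.
\begin{enumerate}
\item[(a)] $V(-Z)=-V(Z)$.
\item[(b)] $\sum_i\dotp{V(Z)-V(Z^{-i})}u^2\le\|u\|_2^2$ for all $Z$ and all $u\in\R^d$.
\item[(c)] Let $\eta=c_0\kappa$ and $\tau\le c_0\max\{\kappa,\theta\}$. If $\D$ is $(\theta,\tau)$-separable and not easy, then $\|\E_{Z\sim\D_\eta^n}V(Z)\|_2\ge c_1n\theta$.
\end{enumerate}
\end{lemma}

Property (b) implies the following concentration bound, which is proved in Appendix~\ref{app}.

\begin{claim}\label{cl:conc}
If the points of $Z$ are independent and $\|u\|_2\le1$, then $\E\exp\dotp{V(Z)-\E V(Z)}u\le e$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $c\le c_0/3$, so that $\tau\le c_0\max\{\kappa,\theta\}$. The algorithm flips a fair coin and runs one of two learners. For each learner we bound the \emph{correlation} $\E[yh(x)]$, which is twice the advantage.

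The first learner minimizes $\sum_{i\le n}\phi(\dotp v{z_i})$ over $v\in\mathcal B$. It sets $h_0(x)=\sign\dotp vx$, with $\sign(0)=1$, and outputs $h=y_{n+1}h_0(x_{n+1})\,h_0$. Its correlation is $\E[(1-2\Loss_\D(h_0))^2]$, which is never negative. If $\D$ is easy, then~\eqref{eq:rad} gives $\E\Loss_\D(h_0)\le1/4+1/25$. The correlation is then at least $0.42^2\ge1/6$.

The second learner draws $q$ uniformly from $[\eta,1/2]$, where $\eta=c_0\kappa$. By flipping labels in two disjoint parts of the sample, it forms $Z\sim\D_\eta^n$ and $Z'\sim\D_q^{n-1}$. It defines
\[
\Psi(x)=V(Z',x)-V(Z',-x),\qquad g(x)=\dotp{V(Z)}{\Psi(x)},\qquad\Lambda=8\ln(1/\eta).
\]
It outputs $h(x)=\sign(g(x)-U)$, with $U$ uniform in $[-\Lambda,\Lambda]$. Let $\clip$ denote truncation to $[-\Lambda,\Lambda]$. Since $g$ is odd, the correlation equals $\E[\clip g(z)]/\Lambda$, where $z\sim\D$ is a fresh point.

We first compute $\E g(z)$. Let $\bar V_q$ be the expectation of $V$ on a sample from $\D_q^n$, and let $\bar V=\bar V_\eta$. By (a), $\bar V_{1/2}=0$. Differentiating the product measure and using permutation invariance gives $\frac{d}{dq}\bar V_q=-n\,\E[\Psi(z)\mid q]$. Integrating over $q$ yields $\E\Psi(z)=\bar V/(n(1/2-\eta))$. Since $Z$ is independent of $\Psi(z)$,
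\[
\gamma:=\E g(z)=\frac{\|\bar V\|_2^2}{n(1/2-\eta)}\ge0.
\]

To bound the effect of truncation, write $g(z)=\bar g+\xi$, where $\bar g=\dotp{\bar V}{\Psi(z)}$. Put $a_\pm=\dotp{\bar V}{V(Z',\pm z)-V(Z')}$, so that $\bar g=a_+-a_-$. Apply (b) to a sample from $\D_q^n$ and take expectations. All $n$ terms have the same expectation, so
\[
\frac{\|\bar V\|_2^2}n\ge\E[(1-q)a_+^2+qa_-^2\mid q]\ge q(1-q)\,\E[\bar g^2\mid q].
\]
Using $1-q\ge1/2$ and averaging over $q$, we get $\E\bar g^2\le2\ln(1/\eta)\gamma=\Lambda\gamma/4$. Property (b) also gives $\|\Psi(z)\|_2\le2$. Applying Claim~\ref{cl:conc} with $u=\pm\Psi(z)/2$, conditionally on $\Psi(z)$, shows that $\E e^{|\xi|/2}\le2e$. Now
\[
|g(z)-\clip g(z)|\le(|\bar g|-\Lambda/2)_++(|\xi|-\Lambda/2)_+\le\frac{\bar g^2}{2\Lambda}+\frac2e\,e^{|\xi|/2-\Lambda/4}.
\]
The expectation of the right side is at most $\gamma/8+4\eta^2$. Hence the second learner has correlation at least $(7\gamma/8-4\eta^2)/\Lambda$.

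If $\D$ is easy, the two correlations sum to at least $1/6-4\eta^2\ge1/8$. If it is not, then (c) gives $\gamma\ge2c_1^2\kappa$, while $4\eta^2\le\frac49c_1^2\kappa$. The two correlations then sum to at least $c_1^2\kappa/\Lambda$. As $\kappa\ge m/(3k)$ and $\Lambda=O(\ln(2k/m))$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $\theta/\tau\le k^{-0.01}$. Theorem~\ref{thm:lower} with exponent $100(a+1)$ bounds the advantage by $2k^{-a-1}<\eps$ for $m\le c\tau k$. So $m^*=\Omega(\tau k)$. Next, the uniform distribution on $\lfloor k/2\rfloor$ orthonormal points is $(\theta,0)$-separable under every labeling. For a random labeling, the label of an unseen point is independent of the sample. The advantage is thus $O(m/k)$, and $m^*=\Omega(\eps k)$.

For the upper bound, let $m=\lceil C(\tau+\eps\ln(1/\eps))k\rceil$ for a large constant $C$. If $m\le k$, then Theorem~\ref{thm:upper} gives advantage at least $\eps$. Otherwise, by~\eqref{eq:BM}, $O(k)=O(m)$ samples give expected error at most $\tau+1/200\le1/2-\eps$.
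\end{proof}

\subsection{A Stable Estimator}
Here we construct $V$ and prove parts (a) and (b) of Lemma~\ref{lem:est}. Let $B=100$, $\lambda=2B^2$ and $\ell(s)=\min\{B,\max\{0,1-s\}\}$. Because $\ell$ is not convex, we optimize over probability measures $Q$ on $\R^d$ with finite second moment. Given a sequence $Z=(z_i)$ and weights $\alpha_i\in[0,1]$, define
\[
\ell_i(Q)=\E_{v\sim Q}\,\ell(\dotp v{z_i}),\qquad
J_\alpha(Q)=\sum_i\alpha_i^2\ell_i(Q)^2+\lambda\,\E_Q\|v\|_2^2+\lambda\|\E_Qv\|_2^2 .
\]
A minimizer exists. Indeed, second moments are bounded on a sublevel set, so the set is tight and the mean is weakly continuous on it. Each $\ell_i$ is weakly continuous, and the second moment is lower semicontinuous.

Let $Q$ be a minimizer and let $Q'$ be any competitor. Put $\Delta_i=\ell_i(Q')-\ell_i(Q)$ and $\Delta=\E_{Q'}v-\E_Qv$. The function $s\mapsto J_\alpha((1-s)Q+sQ')$ is quadratic and has nonnegative derivative at $0$. Therefore
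\begin{equation}\label{eq:growth}
J_\alpha(Q')-J_\alpha(Q)\ge\sum_i\alpha_i^2\Delta_i^2+\lambda\|\Delta\|_2^2 .
\end{equation}
In particular, all minimizers have the same mean, which we call $v(Z,\alpha)$. Since $J_\alpha(Q)$ is continuous in $Z$, uniformly over measures of bounded second moment, \eqref{eq:growth} also shows that $v(Z,\alpha)$ is continuous in $Z$.

\begin{claim}\label{cl:lip}
$\|v(Z,\alpha)-v(Z,\alpha')\|_2^2\le\frac12\|\alpha-\alpha'\|_2^2$.
\end{claim}

\begin{proof}
Let $Q$ and $Q'$ minimize $J_\alpha$ and $J_{\alpha'}$. Adding the two instances of~\eqref{eq:growth} gives
\begin{align*}
\sum_i(\alpha_i^2+\alpha_i'^2)\Delta_i^2+2\lambda\|\Delta\|_2^2
&\le\sum_i(\alpha_i^2-\alpha_i'^2)\big(\ell_i(Q')^2-\ell_i(Q)^2\big)\\
&\le\sum_i2B|\alpha_i-\alpha_i'|\,(\alpha_i+\alpha_i')|\Delta_i|\\
&\le\sum_i\tfrac12(\alpha_i+\alpha_i')^2\Delta_i^2+2B^2\|\alpha-\alpha'\|_2^2 .
\end{align*}
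The claim follows from $\frac12(\alpha_i+\alpha_i')^2\le\alpha_i^2+\alpha_i'^2$ and $\lambda=2B^2$.
\end{proof}

Let $\omega_i$ be independent and uniform in $[-1,2]$, and let $\alpha_i$ be $\omega_i$ truncated to $[0,1]$. Define
\[
V(Z)=\E_\alpha\,v(Z,\alpha).
\]
This map is continuous and permutation-invariant. Reflecting $Q$ through the origin proves (a).

For (b), view $f=\dotp{v(Z,\alpha)}u$ as a function of $\omega$. The Poincar\'e inequality for the uniform measure on a cube of side $3$ states that $\operatorname{Var}f\le(9/\pi^2)\,\E\|\nabla f\|_2^2$. By Claim~\ref{cl:lip}, $\operatorname{Var}f\le\|u\|_2^2/2$. The variables $\psi_i=3\cdot\mathbf 1_{\omega_i\le0}-1$ are independent, with mean $0$ and variance $2$. Giving a point weight zero is the same as deleting it, so
\[
\E[f\psi_i]=\E[f\mid\omega_i\le0]-\E f=\dotp{V(Z^{-i})-V(Z)}u .
\]
Bessel's inequality gives $\sum_i\E[f\psi_i]^2\le2\operatorname{Var}f\le\|u\|_2^2$, which is (b).

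\subsection{Correlation with the Separator}
It remains to prove Lemma~\ref{lem:est}(c). Set
\[
c_1=\frac1{4\cdot10^4\lambda},\qquad c_0=\frac{c_1}{12\cdot10^4B^2},\qquad\rho=c_1n\theta .
\]
Note that $\rho\theta=c_1\kappa\le1/2$. Let $w$ be a unit vector with $\Loss^\theta_\D(w)\le\tau$. Draw $Z\sim\D_\eta^n$ and the weights $\alpha$, and let $Q$ minimize $J_\alpha$. Call an index $i$ \emph{bad} if $\dotp w{z_i}\le\theta$. The number $N$ of bad indices satisfies $\E N\le(\tau+\eta)n$. Put
\[
p_i=\Pr_{v\sim Q}[1-B\le\dotp v{z_i}\le1/2].
\]

We compare $Q$ with its translate $Q^+$ by $\rho w$. The loss $\ell$ is nonincreasing, and for $s\in[1-B,1/2]$ we have $\ell(s)\ge1/2$ and $\ell(s+\rho\theta)=\ell(s)-\rho\theta$. If $i$ is not bad, then $\ell_i(Q)\ge p_i/2$ and $\ell_i(Q^+)\le\ell_i(Q)-\rho\theta p_i$. Hence
\[
\ell_i(Q^+)^2-\ell_i(Q)^2\le-\rho\theta p_i^2/2 .
\]
If $i$ is bad, we use that $\ell$ is $1$-Lipschitz with values in $[0,B]$. The same difference is then at most
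\[
2B^2\min\{1,\rho\}\le-\rho\theta p_i^2/2+3B^2\min\{1,\rho\}.
\]
The two regularization terms together change by $4\lambda\rho\dotp{v(Z,\alpha)}w+2\lambda\rho^2$. Since $J_\alpha(Q^+)\ge J_\alpha(Q)$, dividing by $\rho$ gives
\begin{equation}\label{eq:shift}
4\lambda\dotp{v(Z,\alpha)}w\ge\frac\theta2\sum_i\alpha_i^2p_i^2-3B^2N\min\{1/\rho,1\}-2\lambda\rho .
\end{equation}

Next we bound the sum in~\eqref{eq:shift} from below. Comparing $Q$ with the point mass at $0$ shows that $J_\alpha(Q)\le n$. Thus $\E_Q\|v\|_2^2\le n/\lambda$, and Markov's inequality gives $Q(\mathcal B)\ge1/2$. By Cauchy--Schwarz, we also have $\sum_i\alpha_i^2\ell_i(Q)\le n$. Let
\[
G=\min_{v\in\mathcal B}\frac1n\sum_i\alpha_i^2\phi(\dotp v{z_i}).
\]
Since $p_i\ge\E_Q\phi(\dotp v{z_i})-\ell_i(Q)/B$, we get $\frac1n\sum_i\alpha_i^2p_i\ge G/2-1/100$. Another application of Cauchy--Schwarz yields
\[
\sum_i\alpha_i^2p_i^2\ge n\,(G/2-1/100)_+^2 .
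\]
We have $\E\alpha_i^2=4/9$ and $\eta\le1/10$, and $\D$ is not easy. So every $v\in\mathcal B$ satisfies $\E[\alpha_i^2\phi(\dotp v{z_i})]\ge\frac49\cdot\frac9{10}\cdot\frac14=\frac1{10}$. By~\eqref{eq:rad}, $\E G\ge3/50$. Jensen's inequality then gives $\E(G/2-1/100)_+^2\ge1/2500$.

Finally, $\tau+\eta\le2c_0\max\{n\theta^2,\theta\}$ implies $(\tau+\eta)\min\{1/\rho,1\}\le2c_0\theta/c_1$. Substituting these estimates in~\eqref{eq:shift} and taking expectations, we obtain
\[
4\lambda\dotp{\E V(Z)}w\ge n\theta\Big(\frac1{5000}-\frac{6B^2c_0}{c_1}-2\lambda c_1\Big)=\frac{n\theta}{10^4}.
\]
Thus $\|\E V(Z)\|_2\ge c_1n\theta$, which completes the proof of Lemma~\ref{lem:est}. \qed

\appendix
\section{Technical Lemmas}\label{app}

\begin{proof}[Proof of Claim~\ref{cl:shift}]
Let $\ell_0,\dots,\ell_t$ be the Lagrange basis polynomials for the nodes $0,\dots,t$. Let $A\ge1$ be an integer that bounds every $|\ell_i'|$ on $[0,t+1]$, and put $\eps'=\eps/(2At)$. Let $Y'$ take each value in $[t]$ with probability $A\eps'$, and the value $0$ otherwise. Define
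\[
q_i=\E\,\ell_i(Y'+\eps'),\qquad0\le i\le t.
\]
These numbers sum to $1$. Since $\E\,\ell_i(Y')=\Pr[Y'=i]$, we have $|q_i-A\eps'|\le A\eps'$ for $i\in[t]$. Thus $q_1,\dots,q_t$ are nonnegative and sum to at most $2At\eps'\le1$, so $q_0\ge0$ as well. Let $X'$ take the value $i$ with probability $q_i$. For every polynomial $p$ of degree at most $t$, interpolation gives
\[
\E\,p(X')=\sum_{i=0}^tp(i)\,\E\,\ell_i(Y'+\eps')=\E\,p(Y'+\eps').
\]
Let $X$ and $Y$ be sums of $2At$ independent copies of $X'$ and $Y'$, respectively. The first $t$ moments of a sum of independent variables are determined by those of its terms. Hence $X$ and $Y+\eps$ have the same first $t$ moments. The claim holds with $T=2At^2$ and $\beta=At(t+1)/2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:conc}]
We use the modified logarithmic Sobolev inequality~\cite[Theorem~6.6]{BLM13}. Let $f$ be a bounded function of independent variables, and let each $f_i$ be a function of all variables but the $i$th. The inequality states that, for every real $s$,
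\[
s\,\E[fe^{sf}]-\E[e^{sf}]\ln\E[e^{sf}]\le\sum_i\E\big[e^{sf}\varphi(-s(f-f_i))\big],\qquad\varphi(x)=e^x-x-1 .
\]
Take $f=\dotp{V(Z)}u$ and $f_i=\dotp{V(Z^{-i})}u$. Lemma~\ref{lem:est}(b) gives $\sum_i(f-f_i)^2\le1$, and $\varphi(x)\le x^2$ for $|x|\le1$. So for $0<s\le1$, the right side is at most $s^2\E e^{sf}$. Equivalently, the derivative of $s^{-1}\ln\E e^{sf}$ is at most $1$ on $(0,1]$. This function tends to $\E f$ as $s\to0$. Hence $\ln\E e^f\le\E f+1$.
\end{proof}

\end{document}
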